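# Exact Compression Thresholds for Decentralized Learning with Error Feedback under Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD with compressed model differences keeps exact copies of neighboring models and applies the mixing matrix at full strength. The known guarantees for this approach, for DCD-PSGD and its discounted error-feedback extension DEFD-PSGD, require the relative compression error $\beta$ to shrink with the square of the spectral gap. We remove this requirement and find the exact threshold on $\beta$ for every network, for both unbiased and biased compressors. On a ring of $n$ nodes, the admissible range grows from $O(n^{-4})$ to a constant. Below the threshold, compression does not multiply the steady-state cost of data heterogeneity. We also replace the discount by a filter, and identify the best threshold of any such filter on transitive networks. It is about $\sqrt n$ on the complete graph. Finally, a variant handles arbitrary contractive compression without bounded heterogeneity, with better network dependence than the published bounds for MoTEF and CEDAS.

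## 1 Introduction

In decentralized learning, nodes with different data train one model by exchanging messages with their neighbors. Tang et al. (2018) reduced the cost of these messages with DCD-PSGD, in which each node compresses its own model update and then applies exactly the update it has sent. Anonymous (n.d.), called *the DEFD paper* below, added the previous compression error, discounted by a factor $\gamma$, to each update. Its main theorem bounds the average squared gradient of the resulting algorithm, DEFD-PSGD, on smooth nonconvex problems.

**General Challenges.** That theorem has three limitations.

- It needs very accurate compression on poorly connected networks.
- Heterogeneity enters the bound at first order in the step size, which does not happen without compression.
- It excludes biased compressors.

CHOCO-SGD, BEER and MoTEF allow any contractive compressor. However, their analyses damp the mixing step by a factor that shrinks with the spectral gap, which worsens their network dependence.

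**Motivating Example.** Take a ring of 100 nodes with weights $1/3$, and let $\gamma=1/2$. The DEFD paper requires $\beta<4.4\cdot10^{-7}$. We show that the true threshold is approximately $0.527$. The difference arises because errors spread slowly only along directions in which gossip barely moves the models. Those directions therefore add little to later messages.

This leads to our question:

*Exactly how much compression can error feedback tolerate with a given mixing matrix, and what does that compression cost under heterogeneous data?*

**Our Contributions.**

1. For unbiased compressors, we find the exact threshold of DEFD-PSGD on every network. We prove a stronger convergence bound on the whole stable range, and divergence outside it (Theorems 1 and 2).
2. We feed back a linear combination of several past errors. This tolerates a variance of order $\sqrt k$ with uniform weights $1/k$, whatever the spectral gap, provided the smallest eigenvalue is at least $-1/2$. On transitive networks we find the optimal threshold over all such rules (Theorem 3).
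3. For biased compressors, we give a necessary and sufficient condition for convergence of DEFD-PSGD. A correction with no extra communication removes the heterogeneity assumption (Theorem 4 and Corollary 2).

## 2 Related Works

Uncompressed decentralized SGD (D-PSGD) was analyzed by Lian et al. (2017) and Koloskova et al. (2020b). Xiao et al. (2007) showed that the effect of additive noise on gossip depends on the whole spectrum. Our parameter $\kappa$ is a per-node version of their quantity.

The closest results are those of Tang et al. (2018) and the DEFD paper. CHOCO-SGD converges for any contractive compressor under bounded gradients (Koloskova et al., 2020a). With $\gamma=1$, DEFD-PSGD is the CHOCO recursion with gradients evaluated at the public copies. BEER (Zhao et al., 2022), CEDAS (Huang & Pu, 2023) and MoTEF (Islamov et al., 2024) dispense with bounded heterogeneity. For strongly convex objectives and unbiased compressors, LEAD (Liu et al., 2021) already uses damping that is independent of the gap. Nassif et al. (2024) study the stability of another damped error-feedback scheme.

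We use several established ideas:

- Virtual iterates are standard for error feedback (Stich & Karimireddy, 2020), and our correction is of the EXTRA type (Shi et al., 2015).
- The stability arguments are small-gain arguments, in worst-case form (Zames, 1966) and mean-square form (Lu & Skelton, 2002).
- Filtering quantization errors is known as noise shaping (Gerzon & Craven, 1989).
- The ratio $(1+\lambda_n)/(3-\lambda_n)$ in Theorem 4 appears for pure averaging with logarithmic quantizers in Carli et al. (2010).

What we add is the coupling of these mechanisms to nonconvex stochastic optimization with no loss in the thresholds, together with the converses.

## 3 Problem Formulation

**Objective Function.** A network of $n\ge2$ nodes minimizes
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^N,$$
starting from a common point $x_0$. Let $\Delta>0$ be an upper bound on $f(x_0)-\inf f$, and put
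$$\zeta_0^2=\frac1n\sum_i\|\nabla f_i(x_0)-\nabla f(x_0)\|^2.$$
For local models $x_t^i$ with average $\bar x_t$, we measure
$$\mathcal E_T=\frac1T\sum_{t<T}\mathbb E\Big[\|\nabla f(\bar x_t)\|^2+\frac{L^2}n\sum_i\|x_t^i-\bar x_t\|^2\Big],$$
where $L$ is the smoothness constant. The quantity bounded in the DEFD paper is at most $3\mathcal E_T$.

**Decentralized Setting.** The mixing matrix $W$ is symmetric and doubly stochastic. Its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$, with orthonormal eigenvectors $q_j$. Set
$$\rho=\max_{j\ge2}|\lambda_j|,\qquad p=1-\rho,\qquad \mu=1-\lambda_n,\qquad s=\frac2{1+\lambda_n},$$
$$\chi=\max_i\sum_jq_j(i)^2\,\frac{1-\lambda_j}{1+\lambda_j},\qquad \kappa=\max_i\sum_{j\ge2}\frac{q_j(i)^2}{1-\lambda_j^2}.$$
Since a maximum over $i$ is at least the average over $i$, these definitions give
$$1+\chi\le s\le\frac2p,\qquad \max\Big\{\frac12,\frac1{n(1-\rho^2)}\Big\}\le\kappa\le\frac1p.\tag{1}$$
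Neither $s$ nor $\chi$ blows up as $\lambda_2\to1$. On the ring with weights $1/3$, we have $s\le3$, $\chi\to\sqrt3-1$, $\kappa=\Theta(n)$ and $1/p=\Theta(n^2)$.

We call $W$ *transitive* if the permutations preserving it act transitively on the nodes. In that case every function of $W$ has a constant diagonal.

Throughout, $\lesssim$ hides absolute constants, $c>0$ is a sufficiently small absolute constant, and $\circ$ is the entrywise product.

## 4 Filtered Error-Feedback Algorithm

### 4.1 Proposed Algorithm

**Algorithm 1.**

*Input:* step size $\eta>0$, matrix $W$, real coefficients $\gamma_1,\dots,\gamma_m$, correction gain $\alpha\ge0$.

*Initialize:* $x_0^i=x_0$, $a_0^i=0$, and $e_t^i=0$ for $t<0$.

For $t=0,1,\dots$, each node $i$ does the following.

1. Compute a stochastic gradient $g_t^i$ of $f_i$ at $x_t^i$.
2. Set $r_t^i=\sum_jW_{ij}x_t^j-x_t^i$.
3. Set $b_t^i=r_t^i+a_t^i-\eta g_t^i+\sum_{k=1}^m\gamma_ke_{t-k}^i$.
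4. Send $v_t^i=\mathcal C_t^i(b_t^i)$ to the neighbors, and store $e_t^i=b_t^i-v_t^i$.
5. Set $x_{t+1}^j=x_t^j+v_t^j$ for $j=i$ and for every neighbor $j$.
6. Set $a_{t+1}^i=a_t^i+\alpha r_t^i$.

Each iteration uses one stochastic gradient and one compressed message per node. Write
$$\gamma=\sum_k\gamma_k,\qquad \ell=\sum_kk|\gamma_k|.$$
**DEFD-PSGD** is the case $m=1$, $\gamma\in[0,1]$, $\alpha=0$. Taking $\gamma=0$ there gives DCD-PSGD.

### 4.2 Convergence Analysis

**Assumption 1.** The following always hold.

- Each $\nabla f_i$ is $L$-Lipschitz.
- Given the past, the $g_t^i$ are independent across nodes, with means $\nabla f_i(x_t^i)$ and variances at most $\sigma^2$.
- Given the past and the current gradients, $\mathbb E\|e_t^i\|^2\le\beta\|b_t^i\|^2$. We allow $\beta>1$.

Two further conditions are used only where stated.

- **(U)** Given the past and the current gradients, the $e_t^i$ are independent across nodes and have mean zero.
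- **(D)** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for every $x$.

The analysis in the DEFD paper uses all of these conditions.

To describe how one error affects later messages, let $S_k=0$ for $k<0$ and $S_0=I$. For $k\ge1$, define
$$S_k=-(I-W)W^{k-1},\qquad H_k=\sum_{l=1}^m\gamma_lS_{k-l}-S_k.$$
Then set
$$M=\sum_{k\ge1}H_k\circ H_k,\qquad \beta_{\rm u}=\frac1{\lambda_{\max}(M)}.\tag{2}$$
The series converges geometrically, and $M$ is symmetric with nonnegative entries.

**Theorem 1.** *Assume (U) and (D), and let $\alpha=0$ and $\beta<\beta_{\rm u}$. Put*
$$\Lambda=\|(I-\beta M)^{-1}\mathbf 1\|_\infty,\qquad \Gamma=(1-\gamma)^2\Big(\frac{\eta L}n+\eta^2L^2\kappa\Big)+\ell^2(1+\chi)\eta^2L^2.$$
*If $\eta L\le cp$ and $\beta s^2\Lambda^2\Gamma\le c$, then for every $T\ge1$,*
$$\mathcal E_T\lesssim\frac\Delta{\eta T}+\Big(\frac{\eta L}n+\eta^2L^2\kappa\Big)\sigma^2+\frac{\eta^2L^2\zeta^2}{p^2}+\beta\Lambda\Gamma\Big((1+\chi)\sigma^2+\frac{\Lambda\zeta_0^2}{pT}\Big).\tag{3}$$

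Both step-size conditions hold for all small $\eta$. Compression affects only the last term of (3). It interacts with heterogeneity only through a start-up term that decays like $1/T$.

**Corollary 1.** *For DEFD-PSGD, let $h=\gamma^2+(1+\gamma)^2\chi$.*

*(a) We have $\beta_{\rm u}\ge1/h$, and $\Lambda\le1/(1-\beta h)$ when $\beta h<1$. Both are equalities for transitive $W$. On every network, $\beta_{\rm u}$ is nonincreasing in $\gamma$.*

*(b) Assume (U), (D), $\lambda_n\ge-1/2$ and $\beta\le\min\{1,1/(2h)\}$. Then a suitable $\eta$ gives*
$$\mathcal E_T\lesssim\sqrt{\frac{L\Delta\sigma^2}{nT}}+\Big(\frac{L\Delta(\sigma\sqrt\kappa+\zeta/p)}T\Big)^{2/3}+\frac{L\Delta+\zeta_0^2}{pT}.$$

Apart from the start-up term, this is the uncompressed rate of Koloskova et al. (2020b), with $\kappa$ replacing $1/p$ in the noise term.

For the converses we use a **test problem**: $N=1$, $x_0=0$, $f_i(x)=Lx^2/2$, and independent gradient noises uniform on $\{\pm\sigma\}$, with $\sigma>0$.

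**Theorem 2.** *Run Algorithm 1 with $\alpha=0$ on the test problem, using $\mathcal C(b)=(1\pm\sqrt\beta)b$ with independent fair signs.*

*(a) If $\beta>\beta_{\rm u}$, then $\mathbb E|f'(\bar x_t)|^2\to\infty$ for every sufficiently small $\eta$. For DEFD-PSGD, this holds for every $\beta\ge\beta_{\rm u}$ and every $\eta>0$.*

*(b) For DEFD-PSGD with transitive $W$ and $\beta<\beta_{\rm u}$, put $Q=\beta(1+\chi)/(1-\beta h)$. As $\eta\to0$,*
$$\lim_{t\to\infty}\mathbb E|f'(\bar x_t)|^2\sim\frac{\eta L\sigma^2}{2n}\big(1+(1-\gamma)^2Q\big),\tag{4}$$
$$\lim_{t\to\infty}\frac{L^2}n\sum_i\mathbb E|x_t^i-\bar x_t|^2\sim\eta^2L^2\sigma^2\Big[\kappa+(1-\gamma)^2\kappa Q+\gamma\Big(1+\chi-\frac1n\Big)Q\Big].$$
*If $\zeta\sqrt n\,q_2(i)x$ is added to $f_i$, the second quantity has limit inferior at least $\eta^2L^2\zeta^2/(1-\lambda_2+\eta L)^2$ for small $\eta$.*

Thus the range in Theorem 1 is exact for DEFD-PSGD on every network. On transitive networks with $\rho=\lambda_2$, each steady-state term of (3) is also attained up to an absolute constant.

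**Comparison with the DEFD paper.** For every choice of its free constants, the condition of Theorem 1 in that paper implies
$$\beta<\frac1{\gamma^2+(1+\gamma)^2\mu^2/p^2},\tag{5}$$
because $1+b+\gamma^2(1+1/b)\ge(1+\gamma)^2$ for $b>0$. Corollary 1 replaces $\mu^2/p^2$ by $\chi\le\mu/(2-\mu)$. Bound (3) also removes that paper's steady-state term proportional to $\eta L\zeta^2/n$.

*Table 1: Admissible $\beta$ for DEFD-PSGD with uniform weights, evaluated from the formulas above.*

| Network | (5), $\gamma=\frac12$ | Exact, $\gamma=\frac12$ | (5), $\gamma=1$ | Exact, $\gamma=1$ |
|---|---|---|---|---|
| Ring, $n=20$ | $2.7\cdot10^{-4}$ | 0.527 | $1.5\cdot10^{-4}$ | 0.255 |
| Ring, $n=100$ | $4.3\cdot10^{-7}$ | 0.527 | $2.4\cdot10^{-7}$ | 0.255 |
| Complete, $n=20$ | 0.400 | 0.419 | 0.200 | 0.208 |

**The role of the discount.** By comparing sufficient conditions, the DEFD paper concludes that a positive discount permits more compression than DCD-PSGD. For the exact thresholds, Corollary 1(a) shows that it never does. The benefit of feedback is the factor $(1-\gamma)^2$ in (4). The coefficient in (4) is minimized by
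$$\gamma^\star=1\ \text{ if }\beta<\frac1{1+4\chi},\qquad \gamma^\star=\max\Big\{0,\frac{1-2\beta\chi}{\beta(1+2\chi)}\Big\}\ \text{ if }\frac1{1+4\chi}<\beta<\frac1\chi.$$
For the second case, substitute $y=1/(1-\gamma)$ and maximize the concave quadratic $(1-\beta h)y^2=y^2-\beta(y-1)^2-\beta\chi(2y-1)^2$ over $y\ge1$.

A longer filter avoids this trade-off between the threshold and the leading noise term.

**Theorem 3.** *(a) For transitive $W$, define*
$$\Phi(\omega)=\frac1n\Big(1+\sum_{j\ge2}\frac{|e^{\mathrm i\omega}-1|^2}{|e^{\mathrm i\omega}-\lambda_j|^2}\Big),\qquad \beta_{\rm opt}=\Big[\exp\Big(\frac1{2\pi}\int_{-\pi}^\pi\log\Phi\,d\omega\Big)-1\Big]^{-1}.$$
*The supremum of $\beta_{\rm u}$ over all $m$ and $\gamma_1,\dots,\gamma_m$ equals $\beta_{\rm opt}$. It is unchanged by the constraint $\gamma=1$. For $W=\mathbf 1\mathbf 1^\top/n$, it equals $2n/(\sqrt{4n-3}-1)$.*

*(b) Let $W$ be any network with $\lambda_n\ge-1/2$, and put $\tau=\max_i\sum_jW_{ij}^2$. For every $\beta<1/(10\sqrt\tau)$ there are coefficients, depending only on $\beta$ and $\tau$, with $\gamma=1$ and $\beta<\beta_{\rm u}$.*

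Uniform weights $1/k$ give $\tau=1/k$. The complete graph shows that the order $\sqrt k$ cannot be improved in general. On that graph, DEFD-PSGD cannot exceed the threshold $n/(n-1)$.

When $\gamma=1$, we have $\Gamma=O(\eta^2)$. Both the leading noise term and the $\zeta^2$ term in (3) are then free of compression. The filter still affects the admissible step size and the last term of (3).

We now drop unbiasedness, and set
$$\beta_{\rm b}=\Big(\frac{1+\lambda_n}{3-\lambda_n}\Big)^2.$$

**Theorem 4.** *Let $m=1$.*

*(a) Suppose $\gamma=1$ and $\beta<\beta_{\rm b}$. Put $\Lambda_{\rm b}=(1-\beta/\beta_{\rm b})^{-1}$, and let $\eta L\le c\min\{p,1/(s\Lambda_{\rm b})\}$. With $\alpha=p/8$, Assumption 1 alone gives*
$$\mathcal E_T\lesssim\frac\Delta{\eta T}+\frac{\eta L\sigma^2}n+\eta^2L^2\big(\kappa+\Lambda_{\rm b}+\chi\Lambda_{\rm b}^2\big)\sigma^2+\frac{\zeta_0^2}{pT}.\tag{6}$$
*With $\alpha=0$ and (D), the same bound holds with $\eta^2L^2\zeta^2/p^2$ added.*

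*(b) For DEFD-PSGD with $\beta>0$, both $\gamma=1$ and $\beta<\beta_{\rm b}$ are necessary. On the test problem:*

- *If $\gamma<1$, some admissible compressor gives $\mathcal E_T\ge(1-\gamma)^2\beta\sigma^2/64$ whenever $T\ge\max\{2,1/(\eta L)\}$.*
- *If $\gamma=1$ and $\beta\ge\beta_{\rm b}$, some admissible compressor gives $\mathcal E_T\to\infty$ for every $\eta>0$.*

**Corollary 2.** *Let Assumption 1 hold with $\beta=1-\delta$, where $\delta\in(0,1]$. Run Algorithm 1 with the matrix $I-\frac\delta8(I-W)$, $m=1$, $\gamma=1$ and $\alpha=\delta(1-\lambda_2)/64$. With $p$ and $\kappa$ those of $W$, a suitable $\eta$ gives $\mathcal E_T\le\varepsilon^2$ after*
$$O\Big(\frac{L\Delta\sigma^2}{n\varepsilon^4}+\frac{L\Delta\sigma}{\varepsilon^3}\sqrt{\frac\kappa\delta}+\frac{L\Delta+\zeta_0^2}{\delta p\,\varepsilon^2}\Big)\tag{7}$$
*iterations.*

This covers top-$k$ at any sparsity. It also covers any unbiased compressor of relative variance $\nu$: dividing its output by $1+\nu$ gives $\delta=1/(1+\nu)$.

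**Comparison with MoTEF and CEDAS.** The MoTEF bound is
$$O\Big(L\Delta\Big[\frac{\sigma^2}{n\varepsilon^4}+\frac\sigma{\delta p^{5/2}\varepsilon^3}+\frac1{\delta p^3\varepsilon^2}\Big]\Big),$$
with two messages per iteration. Bound (7) lowers its two network factors to at most $(\delta p)^{-1/2}$ and $(\delta p)^{-1}$, with one message. It does contain the start-up quantity $\zeta_0^2$, which is at most $2L\Delta$ for nonnegative losses with $\Delta=f(x_0)$.

Treating $L,\Delta,\sigma,\zeta_0$ as constants, the linear speedup in (7) begins after $O(n^3\kappa^2/\delta^2)$ iterations. For a fixed compressor, the corresponding CEDAS bound is $O(n^3/p^4)$. On a ring, these are $O(n^5)$ and $O(n^{11})$.

## 5 Conclusion

We determined exactly when DEFD-PSGD converges, for unbiased and for biased compression. A small value of $1-\lambda_2$ does not restrict compression, and filtering the errors can enlarge the admissible range by an unbounded factor.

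Our sharpness statements concern Algorithm 1 and the stated compressor classes, and a particular compressor may do better. We do not claim minimax optimality over all algorithms. Accelerated gossip has better gap dependence without compression (Lu & De Sa, 2021), and routing along trees leads to different bounds (Tyurin, 2026). We report no training experiments.

## References

Anonymous. Compressed decentralized learning with error-feedback under data heterogeneity. Manuscript under review, n.d.

R. Carli, F. Bullo, and S. Zampieri. Quantized average consensus via dynamic coding/decoding schemes. *Int. J. Robust Nonlinear Control*, 2010.

M. Gerzon and P. Craven. Optimal noise shaping and dither of digital signals. *AES Convention*, 1989.

U. Grenander and G. Szegő. *Toeplitz Forms and Their Applications*. University of California Press, 1958.

K. Huang and S. Pu. CEDAS: A compressed decentralized stochastic gradient method with improved convergence. arXiv:2301.05872, 2023.

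R. Islamov, Y. Gao, and S. Stich. Towards faster decentralized stochastic optimization with communication compression. arXiv:2405.20114, 2024.

A. Koloskova, T. Lin, S. Stich, and M. Jaggi. Decentralized deep learning with arbitrary communication compression. *ICLR*, 2020a.

A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020b.

X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu. Can decentralized algorithms outperform centralized algorithms? *NeurIPS*, 2017.

X. Liu, Y. Li, R. Wang, J. Tang, and M. Yan. Linear convergent decentralized optimization with compression. *ICLR*, 2021.

J. Lu and R. Skelton. Mean-square small gain theorem for stochastic control: discrete-time case. *IEEE Trans. Automat. Control*, 2002.

Y. Lu and C. De Sa. Optimal complexity in decentralized training. *ICML*, 2021.

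R. Nassif, S. Vlaski, M. Carpentiero, V. Matta, and A. Sayed. Differential error feedback for communication-efficient decentralized learning. arXiv:2406.18418, 2024.

W. Shi, Q. Ling, G. Wu, and W. Yin. EXTRA: An exact first-order algorithm for decentralized consensus optimization. *SIAM J. Optim.*, 2015.

S. Stich and S. P. Karimireddy. The error-feedback framework. *JMLR*, 2020.

H. Tang, S. Gan, C. Zhang, T. Zhang, and J. Liu. Communication compression for decentralized training. *NeurIPS*, 2018.

A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.

L. Xiao, S. Boyd, and S.-J. Kim. Distributed average consensus with least-mean-square deviation. *J. Parallel Distrib. Comput.*, 2007.

G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Trans. Automat. Control*, 1966.

H. Zhao, B. Li, Z. Li, P. Richtárik, and Y. Chi. BEER: Fast $O(1/T)$ rate for decentralized nonconvex optimization with communication compression. *NeurIPS*, 2022.

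# Appendix

## A Preliminaries

### A.1 Linear representation

Translate so that $x_0=0$. Let $X_t,G_t,B_t,E_t$ be the $N\times n$ matrices with columns $x_t^i,g_t^i,b_t^i,e_t^i$. Let $\Xi_t$ have columns $g_t^i-\nabla f_i(x_t^i)$. All sequences vanish for $t<0$, and all second moments are finite by induction on $t$. For a sequence $Y$, write
$$\|Y\|_T^2=\frac1{nT}\sum_{t<T}\mathbb E\|Y_t\|_F^2.$$

Let $z^{-1}$ denote the unit delay. A *filter* is a series $K=\sum_{k\ge0}K_kz^{-k}$ whose coefficients are diagonal in the basis $(q_j)$. It acts by $(KY)_t=\sum_kY_{t-k}K_k$. Its scalar symbol on $q_j$ is $K^{(j)}$. For symbols, $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are the supremum norm and the normalized $L^2$ norm on the unit circle.

Call $Y$ *white* if its columns $y_t^i$ are orthogonal in mean square for distinct pairs $(t,i)$. The sequence $\Xi$ is white. Under (U), $E$ is white, and its columns are orthogonal to those of $\Xi$.

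Parseval's identity and causality give three facts for filters whose poles lie in the open unit disc.

- **(F1)** $\|KY\|_T\le\max_j\|K^{(j)}\|_\infty\|Y\|_T$.
- **(F2)** If $Y$ is supported at $t=0$, then $\|KY\|_T\le\max_j\|K^{(j)}\|_2\|Y\|_T$.
- **(F3)** If $Y$ is white, then $\mathbb E\|(KY)_t^i\|^2=\sum_{k,l}(K_k)_{li}^2\,\mathbb E\|y_{t-k}^l\|^2$. The $i$th row sum of $\sum_kK_k\circ K_k$ is $\sum_jq_j(i)^2\|K^{(j)}\|_2^2$. Hence $\|KY\|_T^2$ is at most the largest row sum times $\|Y\|_T^2$.

In (F1) and (F2), the index $j=1$ can be omitted if $Y_t\mathbf 1=0$ for all $t$. The first identity in (F3) needs no condition on the poles.

On an eigenvector with eigenvalue $\lambda=1-u$, Algorithm 1 reads
$$(z-1)X=B-E,\qquad B=-\Big(u+\frac{\alpha u}{z-1}\Big)X-\eta G+(1-R)E,$$
where $R=1-\sum_k\gamma_kz^{-k}$. Solving these equations gives
$$X=-P(\eta G+RE),\qquad B=-\eta SG+HE,\tag{A.1}$$
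with
$$P=\Big(z-1+u+\frac{\alpha u}{z-1}\Big)^{-1},\qquad S=(z-1)P,\qquad H=1-RS.$$
On $q_1$ we have $S=1$. For $\alpha=0$, the coefficients of $S$ and $H$ are the matrices of Section 4.2, and $\|S^{(j)}\|_2^2=2/(1+\lambda_j)$.

We also use the decomposition
$$R=(1-\gamma)+(1-z^{-1})R_1,\qquad R_1=\sum_k\gamma_k\sum_{l=0}^{k-1}z^{-l},\qquad \|R_1\|_\infty\le\ell.\tag{A.2}$$

### A.2 Bounds on the symbols

**Lemma 1.** *Let $\alpha\in\{0,p/8\}$, $\lambda=\lambda_j$ with $j\ge2$, and $p_\lambda=1-|\lambda|$. The poles of $P$ lie in the open unit disc, and the following hold.*

*(i) $|P|\le\sqrt2/|z-\lambda|$ on the unit circle. Hence $\|P\|_\infty\le\sqrt2/p$, $\|P\|_2^2\le2/(1-\lambda^2)$ and $\|S\|_\infty\le\sqrt2s$.*

*(ii) If $\alpha>0$, then $P/(z-1)$ has the same poles as $P$, and*
$$\|P/(z-1)\|_\infty\le\frac1{\alpha p_\lambda},\qquad \|P/(z-1)\|_2^2\le\frac1{\alpha p_\lambda^2}.$$

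*(iii) $\|S-1\|_2^2\le4(1-\lambda)/(1+\lambda)$.*

*(iv) If $R=1-z^{-1}$, then $\|H\|_\infty^2\le1/\beta_{\rm b}$.*

*Proof.* For $\alpha=0$, the only pole is $\lambda$. For $\alpha>0$, the poles are $1-\frac12\big(u\pm\sqrt{u^2-4\alpha u}\big)$. These lie in $(\lambda,1)$ because $\alpha\le u/8$.

Let $z=e^{\mathrm i\omega}$ and $w=1-\cos\omega\in(0,2]$. The point $z=1$ follows by continuity. Put $u_1=(1-\alpha/2)u$ and $u_2=(1-\alpha)u$. Then
$$\frac1P=u_1-w+\mathrm i\sin\omega\Big(1-\frac{\alpha u}{2w}\Big).$$
Using $\sin^2\omega=w(2-w)$, we obtain
$$\Pi(w):=|P|^{-2}=2(1-u_2)w+u(u_2-2\alpha)+\frac{\alpha^2u^2}{2w}.\tag{A.3}$$
Here $u_2-2\alpha\ge u/2$ and $\Pi(2)=(2-u_1)^2$.

(i) Let $\Pi_0\le\Pi$ be the affine function obtained by replacing the last term of (A.3) with $\alpha^2u^2/4$. Then $\Pi_0(0)\ge u^2/2$ and $\Pi_0(2)\ge(2-u)^2$. The function $|z-\lambda|^2=2\lambda w+u^2$ is also affine in $w$, with endpoint values $u^2$ and $(2-u)^2$. Therefore $\Pi_0\ge|z-\lambda|^2/2$. The three consequences follow from
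$$|z-\lambda|\ge p,\qquad \Big\|\frac1{z-\lambda}\Big\|_2^2=\frac1{1-\lambda^2},\qquad \frac{|z-1|}{|z-\lambda|}\le\frac2{1+\lambda}.$$

(ii) The symbol $P$ vanishes at $z=1$, so dividing by $z-1$ adds no pole. Moreover,
$$\frac{|z-1|^2}{|P|^2}=2w\Pi_0+\alpha^2u^2\Big(1-\frac w2\Big)\ge p_\lambda^2\Big(\alpha^2+\frac w2\Big).$$
The mean of $(\alpha^2+w/2)^{-1}$ over the circle is $1/(\alpha\sqrt{1+\alpha^2})$. Both bounds follow.

(iii) We have $1-S=uP+\alpha uP/(z-1)$. Apply (i) and (ii), together with $\alpha\le p_\lambda/8$ and $1-\lambda^2\le2p_\lambda$. This gives $\|1-S\|_2\le(\sqrt2+\frac12)\,u/\sqrt{1-\lambda^2}$.

(iv) Here $H=1+2wP$, so $|H|^2=1+4u_1w/\Pi(w)$. By (A.3), $\Pi(w)/w$ is nonincreasing. The maximum of $|H|$ is therefore attained at $w=2$, where it equals
$$\frac{2+u_1}{2-u_1}\le\frac{2+\mu}{2-\mu}=\beta_{\rm b}^{-1/2}.\qquad\blacksquare$$

### A.3 Coupling to the objective

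Define a slowly moving reference point by $y_0=0$ and $y_{t+1}=y_t+p(\bar x_t-y_t)$. Put
$$D_t=X_t-y_t\mathbf 1^\top,\qquad \mathcal V=\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2+L^2\|D\|_T^2.$$
Since $\|D_t\|_F^2=\sum_i\|x_t^i-\bar x_t\|^2+n\|\bar x_t-y_t\|^2$, we have $\mathcal E_T\le\mathcal V$.

Let $\hat P$ equal $P$ on $q_2,\dots,q_n$, and $1/(z-\rho)$ on $q_1$. Because $\bar x-y=\frac{z-1}{z-\rho}\bar x$, equation (A.1) gives
$$D=-\hat P(\eta G+RE).\tag{A.4}$$

**Lemma 2.** *Suppose $\eta L\le cp$, and that (U) holds or $\gamma=1$. Suppose also that one of the following holds:*

- *$\alpha=0$ and (D) holds. In this case put $\mathcal Z=\eta^2L^2\zeta^2/p^2$.*
- *$\alpha=p/8$. In this case put $\mathcal Z=\zeta_0^2/(pT)$.*

*Then*
$$B=HE-\eta S\Xi+B',\qquad \|B'\|_T^2\lesssim\eta^2\Big(s^2\mathcal V+\frac{\zeta_0^2}{pT}\Big),\tag{A.5}$$
*and*
$$\mathcal V\lesssim\frac\Delta{\eta T}+\Big(\frac{\eta L}n+\eta^2L^2\kappa\Big)\sigma^2+\mathcal Z+\Big(\frac{(1-\gamma)^2L}{\eta n}+\ell^2L^2\Big)\|E\|_T^2+L^2\|\hat PRE\|_T^2.\tag{A.6}$$

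*Proof.* **Splitting the gradients.** Write $G=\Xi+J+\Theta$, where $J$ and $\Theta$ have columns
$$J_t^i=\nabla f_i(x_t^i)-\nabla f_i(y_t)+\nabla f(y_t),\qquad \Theta_t^i=\nabla f_i(y_t)-\nabla f(y_t).$$
Smoothness gives $\|J\|_T\le3\sqrt{\mathcal V}$. Also $\Theta_t\mathbf 1=0$. Centering the columns of a matrix cannot increase its Frobenius norm, so
$$\|\Theta_{t+1}-\Theta_t\|_F\le\sqrt nL\|y_{t+1}-y_t\|\le Lp\|D_t\|_F.$$
Thus $(1-z^{-1})\Theta=\Theta'+\Theta''$, where $\Theta''$ is supported at $t=0$ and
$$\|\Theta'\|_T\le p\sqrt{\mathcal V},\qquad \|\Theta''\|_T=\zeta_0/\sqrt T.$$

**Messages.** Set $B'=-\eta S(J+\Theta)$. By (F1), $\|SJ\|_T\lesssim s\sqrt{\mathcal V}$. Next, $S\Theta=zP(\Theta'+\Theta'')$, and $zP$ is causal. So (F1), (F2) and Lemma 1(i) give
$$\|S\Theta\|_T\lesssim\sqrt{\mathcal V}+\zeta_0/\sqrt{pT}.$$
This proves (A.5).

**Consensus.** By (F1), (F3), Lemma 1(i) and (1),
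$$\|\hat P\Xi\|_T^2\le3\kappa\sigma^2,\qquad \|\hat PJ\|_T^2\lesssim\mathcal V/p^2.$$
If $\alpha=0$, then $\|\hat P\Theta\|_T\le\zeta/p$. If $\alpha=p/8$, then $\hat P\Theta=\frac{zP}{z-1}(\Theta'+\Theta'')$, and Lemma 1(ii) gives
$$\|\hat P\Theta\|_T^2\lesssim\frac{\mathcal V}{p^2}+\frac{\zeta_0^2}{p^3T}.$$
In both cases, (A.4) yields
$$L^2\|D\|_T^2\lesssim\eta^2L^2\kappa\sigma^2+\mathcal Z+\frac{\eta^2L^2}{p^2}\mathcal V+L^2\|\hat PRE\|_T^2.\tag{A.7}$$

**Descent.** Bars denote averages over nodes. Define $\tilde x_t=\bar x_t+(R_1\bar e)_{t-1}$, so that $\tilde x_0=x_0$. By (A.1) and (A.2),
$$\tilde x_{t+1}=\tilde x_t-\eta\bar g_t-(1-\gamma)\bar e_t,\qquad \frac1T\sum_{t<T}\mathbb E\|\tilde x_t-\bar x_t\|^2\le\ell^2\|E\|_T^2.$$
Let $d_t=\frac1n\sum_i\nabla f_i(x_t^i)$. The terms $\bar g_t-d_t$ and $(1-\gamma)\bar e_t$ have conditional mean zero and are orthogonal. Smoothness therefore gives
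$$\mathbb Ef(\tilde x_{t+1})\le\mathbb E\Big[f(\tilde x_t)-\eta\langle\nabla f(\tilde x_t),d_t\rangle+\frac{L\eta^2}2\|d_t\|^2\Big]+\frac{L\eta^2\sigma^2}{2n}+\frac{L(1-\gamma)^2}{2n^2}\mathbb E\|E_t\|_F^2.$$
Now use $-2\langle a,b\rangle=\|a-b\|^2-\|a\|^2-\|b\|^2$, the bound $\eta L\le1$, and
$$\|\nabla f(\tilde x_t)-d_t\|^2\le L^2\big(\|\tilde x_t-\bar x_t\|^2+\|D_t\|_F^2/n\big).$$
Summing over $t$ gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\tilde x_t)\|^2\le\frac{2\Delta}{\eta T}+\frac{\eta L\sigma^2}n+\Big(\frac{(1-\gamma)^2L}{\eta n}+\ell^2L^2\Big)\|E\|_T^2+L^2\|D\|_T^2.$$
Finally, $\|\nabla f(\bar x_t)\|^2\le2\|\nabla f(\tilde x_t)\|^2+2L^2\|\tilde x_t-\bar x_t\|^2$. Combine these bounds with (A.7), and absorb the term $(\eta L/p)^2\mathcal V$ into the left side. This proves (A.6). ∎

## B Proof of Theorem 1 and Corollary 1

**Theorem 1.** Define vectors $\mathsf e,\mathsf b\in\mathbb R^n$ by
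$$\mathsf e_i=\frac1T\sum_{t<T}\mathbb E\|e_t^i\|^2,\qquad \mathsf b_i=\frac1T\sum_{t<T}\mathbb E\|(B'_t)^i\|^2.$$
Apply the compressor bound to (A.5), then Young's inequality and (F3). Entrywise,
$$\mathsf e\le\beta\Big(1+\frac1{2\Lambda}\Big)\big(M\mathsf e+\eta^2\sigma^2(1+\chi)\mathbf 1\big)+\beta(1+2\Lambda)\mathsf b.\tag{B.1}$$

Let $\theta=(I-\beta M)^{-1}\mathbf 1$. The Neumann series shows that $1\le\theta_i\le\Lambda$, and $\beta M\theta=\theta-\mathbf 1$. Take the inner product of (B.1) with $\theta$, and move the terms containing $\mathsf e$ to the left. The left side becomes
$$\mathbf 1^\top\mathsf e-\frac{(\theta-\mathbf 1)^\top\mathsf e}{2\Lambda}\ge\frac12\mathbf 1^\top\mathsf e.$$
Therefore
$$\|E\|_T^2\le3\beta\Lambda(1+\chi)\eta^2\sigma^2+6\beta\Lambda^2\|B'\|_T^2.\tag{B.2}$$

Since $E$ is white, (F3) and (1) give
$$\|\hat PE\|_T^2\le2\kappa\|E\|_T^2,\qquad \|(1-z^{-1})\hat PE\|_T^2\le2(1+\chi)\|E\|_T^2.$$
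By (A.2) and (F1), the last two terms of (A.6) are therefore $\lesssim\Gamma\|E\|_T^2/\eta^2$. By (B.2) and (A.5),
$$\frac{\Gamma\|E\|_T^2}{\eta^2}\lesssim\beta\Lambda\Gamma\Big((1+\chi)\sigma^2+\frac{\Lambda\zeta_0^2}{pT}\Big)+\beta s^2\Lambda^2\Gamma\,\mathcal V.$$
The second step-size condition lets us absorb the last term. This proves (3). ∎

**Corollary 1(a).** On an eigenvector with $u=1-\lambda\in[0,2)$, the coefficients of $H$ are
$$h_1(u)=\gamma+u,\qquad h_k(u)=u(\lambda-\gamma)\lambda^{k-2}\quad(k\ge2).$$
Put $\psi=(1/u+1/u'-1)^{-1}$, with $\psi=0$ if $uu'=0$. Summing a geometric series gives
$$\mathcal K(u,u'):=\sum_kh_k(u)h_k(u')=\gamma^2+(1-\gamma)^2\psi+\gamma(u+u')(1+\psi).\tag{B.3}$$
In particular, $\mathcal K(u,u)=\gamma^2+(1+\gamma)^2u/(2-u)$.

By (F3), all row sums of $M$ are at most $h$, with equality for transitive $W$. This gives the claims about $\beta_{\rm u}$ and $\Lambda$.

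For every $v\in\mathbb R^n$,
$$v^\top Mv=\sum_{j,l}\mathcal K(1-\lambda_j,1-\lambda_l)\,\big(q_j^\top\operatorname{diag}(v)\,q_l\big)^2.\tag{B.4}$$
The inequality $(u+u')^2\ge4uu'$ implies $(u+u')(1+\psi)\ge4\psi$. Hence $\partial_\gamma\mathcal K\ge0$, and by (B.4), $\lambda_{\max}(M)$ is nondecreasing in $\gamma$.

**Corollary 1(b).** Here $s\le4$, $\Lambda\le2$ and $\beta\le1$. For $\eta L\le p$, (1) gives $\Gamma\le4\eta L$. So both step-size conditions hold for $\eta\le\eta_0$, where $\eta_0=\Theta(p/L)$.

Bound (3) then has the form $\Delta/(\eta T)+A_1\eta+A_2\eta^2+\zeta_0^2/(pT)$, with $A_1=L\sigma^2/n$ and $A_2=L^2(\kappa\sigma^2+\zeta^2/p^2)$. The claim follows by choosing
$$\eta=\min\Big\{\eta_0,\ \Big(\frac\Delta{A_1T}\Big)^{1/2},\ \Big(\frac\Delta{A_2T}\Big)^{1/3}\Big\}.\qquad\blacksquare\tag{B.5}$$

## C Proof of Theorem 2

On the test problem, $G=LX+\Xi$. So (A.1) holds with $G$ replaced by $\Xi$ and $W$ replaced by $\tilde W=W-\eta LI$. In this section, tildes denote objects built from $\tilde W$.

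Let $\mathsf v_t=(\mathbb E|e_t^i|^2)_i$. The compressor satisfies (U), and $|e_t^i|^2=\beta|b_t^i|^2$. Hence (F3) gives the exact recursion
$$\mathsf v_t=\beta\sum_{k=1}^t(\tilde H_k\circ\tilde H_k)\mathsf v_{t-k}+\beta\eta^2\sigma^2\sum_{k=0}^t(\tilde S_k\circ\tilde S_k)\mathbf 1.\tag{C.1}$$
By induction, $\mathsf v_t$ is entrywise nondecreasing in $t$.

**(a)** Suppose that $\mathsf v_t$ has a finite limit $\mathsf v$. Its entries are positive. Passing to the limit in (C.1) shows that both matrix series converge and that $\beta\tilde M\mathsf v<\mathsf v$ entrywise. Hence
$$\beta\lambda_{\max}(\tilde M)<1.\tag{C.2}$$

If $\beta>\beta_{\rm u}$, some finite partial sum of the series for $\beta M$ has top eigenvalue above 1. This partial sum is continuous in $W$, and the remaining terms are entrywise nonnegative. So (C.2) fails for all small $\eta$.

For DEFD-PSGD, take any $\eta>0$. Convergence of $\sum_k\tilde S_k\circ\tilde S_k$ forces $1-\lambda_j+\eta L<2$ for all $j$. The kernel (B.3) is nondecreasing in each argument on $[0,2)$. By (B.4), $\lambda_{\max}(\tilde M)\ge\lambda_{\max}(M)$. So (C.2) fails for every $\beta\ge\beta_{\rm u}$.

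In both cases $\mathbf 1^\top\mathsf v_t\to\infty$. The fresh error $\bar e_t$ is orthogonal to the rest of $\bar x_{t+1}$, so
$$\mathbb E\bar x_{t+1}^2\ge\mathbf 1^\top\mathsf v_t/n^2\to\infty.$$

**(b)** By transitivity, all entries of $\mathsf v_t$ are equal. As $\eta\to0$, we have $\tilde\chi\to\chi$ and $\tilde h\to h$. For small $\eta$, it follows from (C.1) that these entries converge to $\tilde Q\eta^2\sigma^2$, where
$$\tilde Q=\frac{\beta(1+\tilde\chi)}{1-\beta\tilde h}\to Q.$$
Summing the squared coefficients gives
$$\Big\|\frac{1-\gamma z^{-1}}{z-\lambda}\Big\|_2^2=\frac{(1-\gamma)^2}{1-\lambda^2}+\frac{2\gamma}{1+\lambda}.$$
By (A.1) and whiteness,
$$\lim_{t\to\infty}\mathbb E(X_tq_j)^2=\eta^2\sigma^2\Big[\frac{1+(1-\gamma)^2\tilde Q}{1-\tilde\lambda_j^2}+\frac{2\gamma\tilde Q}{1+\tilde\lambda_j}\Big].$$
For $j=1$, we have $(X_tq_1)^2=n\bar x_t^2$ and $1-\tilde\lambda_1^2\sim2\eta L$. This gives (4). Summing over $j\ge2$ gives the second formula.

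After the linear terms are added, $f$ is unchanged and (D) holds. Since $\mathbb EE_t=0$,
$$\mathbb EX_{t+1}q_2=\tilde\lambda_2\,\mathbb EX_tq_2-\eta\zeta\sqrt n.$$
This converges to $-\eta\zeta\sqrt n/(1-\lambda_2+\eta L)$. Jensen's inequality gives the last claim. ∎

## D Proof of Theorem 3

Each series $RS^{(j)}$ has constant coefficient 1. So the $i$th row sum of $M$ is
$$\sum_jq_j(i)^2\big(\|RS^{(j)}\|_2^2-1\big).\tag{D.1}$$
Since $|S^{(j)}|\le s$, this expression is continuous in $R$ for the $L^2$ norm, uniformly over networks with $s$ bounded.

Any square-summable series in $z^{-1}$ with constant coefficient 1 is an $L^2$ limit of polynomials that have constant coefficient 1 and vanish at $z=1$. To see this, truncate it to a polynomial $R$ and subtract $\frac{R(1)}K\sum_{k=1}^Kz^{-k}$, whose norm is $|R(1)|/\sqrt K$. Vanishing at $z=1$ is exactly the constraint $\gamma=1$.

**(a)** For transitive $W$, (D.1) gives
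$$\frac1{\beta_{\rm u}}=\frac1{2\pi}\int_{-\pi}^\pi|R(e^{\mathrm i\omega})|^2\Phi(\omega)\,d\omega-1.$$
We use Szegő's theorem (Grenander & Szegő, 1958): for a positive, continuous, even function $\Phi$ on the circle, the infimum of $\frac1{2\pi}\int|R|^2\Phi$ over real polynomials $R$ in $z^{-1}$ with constant coefficient 1 equals $\exp(\frac1{2\pi}\int\log\Phi)$. This identifies the supremum of $\beta_{\rm u}$. The approximation above shows that imposing $\gamma=1$ does not change it.

On the complete graph, $\Phi=a-b\cos\omega$ with $a=2-1/n$ and $b=2-2/n$. Its geometric mean is
$$\frac{a+\sqrt{a^2-b^2}}2=1+\frac{\sqrt{4n-3}-1}{2n}.$$

**(b)** Let $\epsilon=\sqrt\tau/2\le1/2$, $r=1-\epsilon$ and $R=1/(1-rz^{-1})$. For $\lambda\ne r$, the $k$th coefficient of $RS$ is $\big((1-\lambda)\lambda^k-(1-r)r^k\big)/(r-\lambda)$. Summing the squares, and using continuity at $\lambda=r$, gives
$$\|RS\|_2^2=\frac1{(1-\epsilon/2)(1+\lambda)(1-r\lambda)}.$$

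For $|\lambda|\le1/2$, the denominator is at least $1-\epsilon-\lambda^2\ge1/4$. For $\lambda>1/2$, it is at least $\epsilon$. In both cases,
$$\|RS\|_2^2-1\le4\epsilon+4\lambda^2/\epsilon.$$
Since $\sum_jq_j(i)^2\lambda_j^2=(W^2)_{ii}\le\tau$, every row sum (D.1) is at most $10\sqrt\tau<1/\beta$.

A close enough polynomial approximation with $\gamma=1$ keeps all row sums below $1/\beta$. Because $s\le4$, it can be chosen from $\beta$ and $\tau$ alone. ∎

## E Proof of Theorem 4 and Corollary 2

**Theorem 4(a).** By (A.5),
$$B=-\eta\Xi+(HE+B''),\qquad B''=B'-\eta(S-1)\Xi.$$
At time $t$, the term $HE+B''$ is determined by the past, so it is orthogonal to $\Xi_t$. Lemma 1(iii), (F3) and (A.5) give
$$\|B''\|_T^2\lesssim\eta^2\Big(\chi\sigma^2+s^2\mathcal V+\frac{\zeta_0^2}{pT}\Big).$$
Lemma 1(iv) and $|H^{(1)}|=1$ give $\beta\|HE\|_T^2\le(1-1/\Lambda_{\rm b})\|E\|_T^2$. By the compressor bound and Young's inequality,
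$$\|E\|_T^2\le\beta\eta^2\sigma^2+\Big(1+\frac1{2\Lambda_{\rm b}}\Big)\Big(1-\frac1{\Lambda_{\rm b}}\Big)\|E\|_T^2+3\beta\Lambda_{\rm b}\|B''\|_T^2.$$
Hence
$$\|E\|_T^2\le2\beta\Lambda_{\rm b}\eta^2\sigma^2+6\beta\Lambda_{\rm b}^2\|B''\|_T^2.$$

Since $R=1-z^{-1}$, Lemma 1(i) and $2/(1+\rho)\le s$ give $\|\hat PRE\|_T\le\sqrt2s\|E\|_T$. Also $\beta s^2\le4/(3-\lambda_n)^2\le1$. So the last two terms of (A.6) are
$$\lesssim\eta^2L^2\Big[(\Lambda_{\rm b}+\chi\Lambda_{\rm b}^2)\sigma^2+s^2\Lambda_{\rm b}^2\mathcal V+\Lambda_{\rm b}^2\frac{\zeta_0^2}{pT}\Big].$$
Because $\eta Ls\Lambda_{\rm b}\le c$, the term in $\mathcal V$ can be absorbed, and the last term is at most $\zeta_0^2/(pT)$. This proves the bound for both values of $\alpha$.

**Theorem 4(b), $\gamma<1$.** Take $\mathcal C(b)=b-\sqrt\beta|b|$, so that $e_t^i=\sqrt\beta|b_t^i|\ge0$. Given the past, $b_t^i$ is a constant plus a fair $\pm\eta\sigma$ variable. Hence $\mathbb Ee_t^i\ge\sqrt\beta\,\eta\sigma$.

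Put $\phi=(1-\gamma)\sqrt\beta\,\sigma$. Summing $\bar x_{k+1}=\bar x_k-\eta\bar g_k+\gamma\bar e_{k-1}-\bar e_k$ over $k<t$ gives
$$\mathbb E\bar x_t+\eta L\sum_{k<t}\mathbb E\bar x_k\le-\eta\phi t.$$
Summing again over $t<T$ gives
$$(1+\eta LT)\sum_{t<T}|\mathbb E\bar x_t|\ge\eta\phi\,T(T-1)/2.$$
For $T\ge2$ and $\eta LT\ge1$, it follows that $\frac LT\sum_{t<T}|\mathbb E\bar x_t|\ge\phi/8$. Jensen's inequality gives $\mathcal E_T\ge\phi^2/64$.

**Theorem 4(b), $\gamma=1$.** Take $\mathcal C(b)=(1+r)b$ with $r=\sqrt\beta$, and put $u=\mu+\eta L$. The component along $q_n$ satisfies
$$\big[(z-1)(z+r)+(1+r)uz\big]\,Xq_n=-\eta(1+r)z\,\Xi q_n.$$
At $z=-1$, the bracket equals $2(1-r)-(1+r)u$. This is negative, because $r\ge(2-\mu)/(2+\mu)$ and $u>\mu$.

The bracket is a monic quadratic, so it has a root below $-1$. The right side does not cancel this root. The impulse response is therefore not square-summable, and $\mathbb E(X_tq_n)^2\to\infty$. Hence $\mathcal E_T\to\infty$. ∎

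**Corollary 2.** Let primes denote the parameters of $W'=I-\frac\delta8(I-W)$. Then
$$\mu'\le\frac\delta4,\qquad s'\le\frac87,\qquad \chi'\le\frac\delta7,\qquad p'=\frac{\delta(1-\lambda_2)}8\ge\frac{\delta p}8,\qquad \kappa'\le\frac{16\kappa}\delta.$$
The last bound uses $1-(\lambda_j')^2\ge1-\lambda_j'\ge\frac\delta{16}(1-\lambda_j^2)$. The stated gain is $\alpha=p'/8$.

Moreover, $\beta_{\rm b}'\ge(1-\mu')^2\ge1-\delta/2$, so $\Lambda_{\rm b}'\le2/\delta$. Theorem 4(a) therefore applies for $\eta\le\eta_0$, where $\eta_0=\Theta(\delta p/L)$. Since $\kappa\ge1/2$, it gives
$$\mathcal E_T\lesssim\frac\Delta{\eta T}+\frac{\eta L\sigma^2}n+\frac{\eta^2L^2\kappa\sigma^2}\delta+\frac{\zeta_0^2}{\delta pT}.$$
Choose $\eta$ by (B.5), with $A_1=L\sigma^2/n$ and $A_2=L^2\kappa\sigma^2/\delta$. Then
$$\mathcal E_T\lesssim\sqrt{\frac{L\Delta\sigma^2}{nT}}+\Big(\frac{L\Delta\sigma\sqrt{\kappa/\delta}}T\Big)^{2/3}+\frac{L\Delta+\zeta_0^2}{\delta pT},$$
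which implies (7). ∎
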